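\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\Xfree}{\mathcal{X}_{\mathrm{free}}}
\newcommand{\Xgoal}{\mathcal{X}_{\mathrm{goal}}}
\newcommand{\xinit}{x_{\mathrm{init}}}
\newcommand{\xnew}{x_{\mathrm{new}}}
\newcommand{\xnearest}{x_{\mathrm{nearest}}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\Cost}{\mathtt{Cost}}
\newcommand{\one}{\mathbf{1}}

\title{A Short Proof of Asymptotic Optimality for PRM$^*$ and RRG,\\
and a Weighted Planar Counterexample for RRT$^*$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
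\maketitle

\begin{abstract}
Karaman and Frazzoli stated that the planners PRM$^*$, RRG and RRT$^*$, in their radius and
$k$-nearest versions, converge almost surely to the optimal cost on every problem that has a
robustly optimal solution. This paper gives one short proof of the four statements about PRM$^*$
and RRG. It keeps the original class of cost functions, and it allows every positive value of the
connection constant. The two statements about RRT$^*$ turn out to be false. There is a planar
problem, with a weighted $\ell^1$ length as its cost, on which both versions of RRT$^*$ stay
bounded away from the optimum with positive probability, for every sufficiently large connection
constant. A short proof of a corrected statement is provided: for additive costs in dimension $d$,
RRT$^*$ converges almost surely to the cost of a robustly optimal solution if its radius $r(n)$ is
eventually non-increasing and $\sum_n r(n)^{d+1}=\infty$. Whether the original radius suffices
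for RRT$^*$ in the special case of Euclidean length is not decided.
\end{abstract}

\section{Introduction}

A motion planner has to move a robot from an initial configuration to a goal region without
meeting an obstacle, preferably at low cost. In high dimension this is usually done by drawing
random configurations and joining nearby ones by collision-free segments. The standard guarantee
of quality for such a planner is \emph{asymptotic optimality}: with probability one, the cost of
the best path found tends to the optimum as the number $n$ of samples grows.

\subsection{Sampling-Based Algorithms}

The two classical planners are the probabilistic roadmap \citep{KSLO96}, which processes its
samples in a batch, and the rapidly-exploring random tree \citep{LK01}, which inserts them one at
a time. \citet{KF11} proposed the variants PRM$^*$, RRG and RRT$^*$. In dimension $d$, these
attempt connections either within a radius $\gamma(\log n/n)^{1/d}$ or to the $k\log n$ nearest
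vertices. The first two keep every successful connection. The third keeps a tree, which it
rewires around each new vertex.

\subsection{Optimal Motion Planning}

The main result of \citet[Theorems 34--39]{KF11} is that these six algorithms are asymptotically
optimal once $\gamma$ or $k$ exceeds an explicit threshold. Their argument covers a sequence of
paths of vanishing clearance with balls of two sizes. Every large ball must contain a sample,
which produces the threshold. Most small balls must contain one too, so that the resulting path
does not zigzag; this is shown by Poissonization. The argument is then adapted to each algorithm.

\citet{JSCP15} refined this scheme and obtained convergence in probability with a smaller
constant. \citet{SK20} brought continuum percolation to the subject. With radii of order
$n^{-1/d}$, enlarged at the two endpoints, they obtain with high probability a length within a
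constant factor of the optimum. For deterministic samples of low dispersion, \citet{JIP18}
obtain optimality when $n\,r(n)^d\to\infty$.

For RRT$^*$, \citet{SJSFP20} found a gap in the original proof: it orders the samples correctly
in each pair of consecutive balls, but not along the whole path. They proved that, with the larger
radius $\gamma(\log n/n)^{1/(d+1)}$ and $\gamma$ above a problem-dependent threshold, the Euclidean
length of the solution is within a factor $1+\varepsilon$ of the optimum with probability tending
to one. Their work does not decide whether the original statement is true. The exponent $1/(d+1)$
also governs the temporal connectivity of random geometric graphs \citep{BDKLM25}.

\subsection{Statement of Contributions}

The results are collected in Table~\ref{table:summary}. The first is a single proof for both
versions of PRM$^*$ and of RRG. It replaces the row of balls along a path by a thin
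two-dimensional array of balls along one fixed polygon. The array is so compressed sideways that
\emph{every} route that changes rows by at most one per column is nearly optimal. A count of
lattice walks shows that some such route avoids the empty balls. This one estimate gives both the
existence and the quality of the path. No second ball size, Poissonization, or moving sequence of
paths is needed. No threshold arises either, so the $k$-nearest versions follow from a crude union
bound. The count is taken from Lipschitz percolation \citep{DDGHS10,GH12}, and is proved in full
below.

The remaining two statements, about RRT$^*$, cannot be proved at their original strength, because
they are false. A counterexample is given in the plane. Its cost is additive and satisfies the
hypotheses of \citet{KF11}, but it is not the Euclidean length. In place of those statements, a
sufficient condition on the radius is proved for additive costs. It gives almost sure convergence
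for the radius of \citet{SJSFP20} with any $\gamma>0$, and also with the logarithm removed.

\begin{table}[ht]
\centering\small
\caption{Summary of the results. The positive ones assume a robustly optimal solution.}
\label{table:summary}
\medskip
\begin{tabular}{|l|p{5.5cm}|p{3.3cm}|l|}
\hline
Algorithm & Connection rule & Setting & Optimal a.s.\\
\hline\hline
PRM$^*$, RRG & radius $\gamma(\log n/n)^{1/d}$ or $k\log n$ neighbors; any $\gamma,k>0$
 & $d\ge2$, general cost & Yes (Theorem~\ref{thm:roadmaps})\\
\hline
RRT$^*$ & eventually non-increasing radius with $\sum_n r(n)^{d+1}=\infty$
 & $d\ge2$, additive cost & Yes (Theorem~\ref{thm:tree})\\
\hline
RRT$^*$ & radius $\gamma(\log n/n)^{a}$, $\frac13<a\le\frac12$, or $k\log n$ neighbors;
 $\gamma,k$ large
 & $d=2$, one weighted $\ell^1$ cost & No (Theorem~\ref{thm:counter})\\
\hline
\end{tabular}
\end{table}

\subsection{Paper Organization}

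Section~\ref{sec:prelim} contains the problem and the percolation lemma, and
Section~\ref{sec:algorithms} recalls the algorithms. Section~\ref{sec:analysis} states the three
theorems and proves the two positive ones. Section~\ref{sec:conclusion} lists what remains open.
The counterexample is verified in Appendix~\ref{app:counter}, on which the positive results do not
depend.

\section{Preliminary Material}\label{sec:prelim}

\subsection{Problem Formulation}

The setting is that of \citet{KF11}. Let $d\ge2$. The free space $\Xfree\subseteq[0,1]^d$ is the
closure of an open set and has volume $\mu>0$. It contains a point $\xinit$ and an open set
$\Xgoal$. The volume of the unit ball is denoted by $\zeta_d$.

A \emph{path} is a continuous map $\sigma:[0,1]\to\reals^d$ of finite total variation
$\TV(\sigma)$. Paths carry the norm
\[
\|\sigma\|_\BV=\int_0^1\|\sigma(t)\|\,dt+\TV(\sigma).
\]
A path is \emph{collision-free} if it lies in $\Xfree$, and \emph{feasible} if it also starts at
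$\xinit$ and ends in the closure of $\Xgoal$. It has \emph{clearance} $\delta$ if every point
within distance $\delta$ of it is in $\Xfree$.

The cost $c$ is a non-negative function of paths, independent of their
parametrization.\footnote{This is implicit in speaking of the cost of a path in a graph.
Otherwise, give a polygon the infimum of the costs of its parametrizations; the proof of
Theorem~\ref{thm:roadmaps} is unchanged.} \citet{KF11} also require $c$ to be positive on
non-constant paths, monotone under concatenation, and at most a constant multiple of $\TV$. The
cost is \emph{additive} if the cost of a concatenation is the sum of the costs of its parts.

A feasible path $\sigma^*$ of minimum cost $c^*<\infty$ is \emph{robustly optimal} if
\begin{itemize}
\item[(i)] there is a continuous family $\psi(s)$, $0\le s\le1$, of paths with the same endpoints,
such that $\psi(0)=\sigma^*$ and $\psi(s)$ has positive clearance for every $s>0$; and
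\item[(ii)] the restriction of $c$ to collision-free paths is continuous at $\sigma^*$.
\end{itemize}
Continuity in both conditions refers to $\|\cdot\|_\BV$. The original definition does not name the
topology in (i), a point raised by \citet{JSCP15}. The original proof uses this one when it infers
that $\psi(s)$ converges to $\sigma^*$ \citep[Appendix C.2]{KF11}.

Let $Y_n$ be the infimum of the costs of the feasible paths in the graph that an algorithm builds
from $n$ samples. Thus $Y_n\ge c^*$.

\begin{definition}[Asymptotic optimality]
An algorithm is asymptotically optimal if $Y_n\to c^*$ almost surely, for every problem and cost
that admit a robustly optimal solution.
\end{definition}

\subsection{Lipschitz Percolation}

The construction in the next lemma is due to \citet{DDGHS10}; see also \citet{GH12}.

\begin{lemma}[Avoiding closed sites]\label{lem:perc}
Let finitely many sites of $\ints^2$ be declared closed at random, in such a way that any $m$
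distinct sites are all closed with probability at most $p^m$. With probability at least
$1-6\sqrt p$ there is a function $h:\ints\to\{0,1,2,\dots\}$ such that $h(0)=0$ and, for all $j$,
$|h(j+1)-h(j)|\le1$ and $(j,h(j))$ is not closed.
\end{lemma}

\begin{proof}
Assume $6\sqrt p\le1$. Consider walks that start anywhere on $\ints\times\{0\}$. From $(j,i)$ a
walk may always step to $(j\pm1,i-1)$, and it may step up to $(j,i+1)$ if $(j,i)$ is closed. Let
$h(j)$ be the greatest height that a walk reaches in column $j$; it is finite and non-negative. By
maximality, $(j,h(j))$ is not closed and $h(j\pm1)\ge h(j)-1$.

If $h(0)>0$, some walk without repeated sites ends in column $0$ at a positive height. Such a walk
is determined by its sequence of steps, so there are at most $3^m$ possibilities with $m$ steps.
At least half of the steps go up, and these leave distinct closed sites. Hence
$\PP(h(0)>0)\le\sum_{m\ge1}3^mp^{m/2}\le6\sqrt p$.
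\end{proof}

\section{Algorithms}\label{sec:algorithms}

This section recalls Algorithms 4--6 of \citet{KF11}. All of them read a single sequence
$Z_1,Z_2,\dots$ of independent uniform samples from $\Xfree$ and build a vertex set $V$.

\subsection{Primitive Procedures}

\paragraph{Neighbors:} A neighbor search around a point has a size parameter $m$. The
\emph{radius version} returns the vertices within distance $r(m)$, where
$r(m)=\gamma(\log m/m)^{1/d}$ unless another radius is specified. The \emph{$k$-nearest version}
returns the $\lfloor k\log m\rfloor$ closest vertices, or all vertices if there are fewer.

\paragraph{Extension:} The incremental algorithms start from $V=\{\xinit\}$ and have a step size
$\eta>0$. In iteration $n$, let $\xnearest$ be the vertex closest to $Z_n$, and let $\xnew$ be the
point closest to $Z_n$ in the closed $\eta$-ball around $\xnearest$. If the segment
$[\xnearest,\xnew]$ is not collision-free, the iteration ends. Otherwise a neighbor search is made
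around $\xnew$, with $m=|V|$ and with the radius capped at $\eta$, and then $\xnew$ is added to
$V$. The neighbors found, together with $\xnearest$, are the \emph{candidates} of the iteration.

\subsection{Planners}

\paragraph{PRM$^*$:} The vertices are $\xinit,Z_1,\dots,Z_n$. Each is joined to its neighbors,
with $m=n$, by those segments that are collision-free.

\paragraph{RRG:} After each extension, $\xnew$ is joined to the candidates by those segments that
are collision-free. In both PRM$^*$ and RRG the edges may be used in either direction.

\paragraph{RRT$^*$:} The cost is additive, and the graph is a tree rooted at $\xinit$. Let
$\Cost(v)$ be the cost of the current tree path to $v$. After each extension, $\xnew$ takes as its
parent a candidate $u$ that minimizes $\Cost(u)+c([u,\xnew])$. Then each neighbor $u$ in turn is
\emph{rewired}, that is, given the parent $\xnew$, if this strictly lowers $\Cost(u)$. Only
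collision-free segments are considered. A rewiring lowers the cost of all descendants of $u$ at
once. The cost of a vertex never increases, and an ancestor of $\xnew$ is never rewired to it.

\section{Analysis}\label{sec:analysis}

In Sections~\ref{sec:guide}--\ref{sec:tree}, fix a problem with a robustly optimal solution, and
fix $\varepsilon>0$. To prove convergence it suffices to show that, almost surely,
$Y_n\le c^*+\varepsilon$ for all large $n$. For PRM$^*$, which has no step size, put $\eta=1$.

\subsection{Reduction to a Polygon}\label{sec:guide}

The first lemma is the only place where robust optimality is used.

\begin{lemma}[Guiding polygon]\label{lem:guide}
There are an integer $K$, a number $\lambda\in(0,\eta/3]$, and a path $\pi$ from $\xinit$ with
clearance $4\lambda$ and with a constant velocity $w_\ell\ne0$ on each interval
$[(\ell-1)/K,\ell/K]$, such that every piecewise linear path $\sigma$ with
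\begin{equation}\label{eq:follower}
\sigma(0)=\xinit,\qquad \|\sigma'(t)-\pi'(t)\|\le\lambda\quad\text{for almost all }t
\end{equation}
is feasible and has cost at most $c^*+\varepsilon$.
\end{lemma}

\begin{proof}
By (ii), there is $\kappa>0$ such that the collision-free paths within $\BV$ distance $3\kappa$ of
$\sigma^*$ cost at most $c^*+\varepsilon$. By (i), some feasible path within distance $\kappa$ of
$\sigma^*$ has clearance $2\delta$, where $0<\delta\le\kappa$. Write it as $\tau\circ g$, with
$\tau$ of constant speed and $g$ a continuous non-decreasing map of $[0,1]$ onto itself. For
$f\in L^1([0,1];\reals^d)$ put $\sigma_f(t)=\xinit+\int_0^tf$, and let
\[
U=\{f:\ \|f-\tau'\|_{L^1}<\delta,\ \ \sigma_f(1)\in\Xgoal\}.
\]
This set is open, and it contains $\tau'$ plus a suitable small constant. If $f\in U$, then
$\sigma_f$ is uniformly within $\delta$ of $\tau$, so it is feasible and has clearance $\delta$.
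Moreover $\|\sigma_f\circ g-\tau\circ g\|_\BV\le2\delta$, so $c(\sigma_f)\le c^*+\varepsilon$.

Step functions with equal steps and non-zero values are dense in $L^1$. Let $\pi'$ be one that
lies in $U$. Choose $\lambda\le\min\{\delta/4,\eta/3\}$ so that $U$ contains the closed
$L^1$-ball of radius $\lambda$ around $\pi'$.
\end{proof}

A piecewise linear path satisfying \eqref{eq:follower} will be called a \emph{follower}. Its
speed is at most $\Lambda=\lambda+\max_\ell\|w_\ell\|$. Let $T$ be the set of points within
distance $\lambda$ of $\pi$. The next lemma is a qualitative form of the usual completeness
argument for trees \citep{KSLBH19}, which \citet{SJSFP20} use for the same purpose.

\begin{lemma}[Steering]\label{lem:steer}
In RRG and RRT$^*$, almost surely, all but finitely many of the samples that fall in $T$ become
vertices when they are drawn. In particular, $\liminf_n|V|/n>0$.
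\end{lemma}

\begin{proof}
A sample in $T$ that has a vertex within distance $3\lambda$ becomes a vertex, because
$3\lambda\le\eta$ and the $3\lambda$-ball around the sample is free. Cut $\pi$ into finitely many
arcs of length at most $\lambda$. Almost surely, some subsequence of the samples visits, in order,
the $\lambda$-balls around the endpoints of these arcs. By induction from $\xinit$, each of these
samples becomes a vertex. Afterwards every point of $T$ has a vertex within $3\lambda$. The last
assertion follows from the strong law of large numbers.
\end{proof}

\subsection{Asymptotic Optimality of PRM$^*$ and RRG}

The following theorem contains Theorems 34--37 of \citet{KF11}.

\begin{theorem}[Asymptotic optimality of PRM$^*$ and RRG]\label{thm:roadmaps}
For every $\gamma>0$, $k>0$ and $\eta>0$, the radius and $k$-nearest versions of PRM$^*$ and RRG
are asymptotically optimal.
\end{theorem}

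All four cases rest on one lemma about the samples.

\begin{lemma}[Followers with short edges]\label{lem:short}
There is $\alpha>0$ such that, for all $N\ge1$ and $\rho\in(0,1]$, the following holds with
probability at least $1-6\exp(-\alpha N\rho^d)$. Some follower is a polygon
$\xinit,v_1,\dots,v_M$ whose edges have length at most $\rho$, with every $v_j$ in
$T\cap\{Z_{N+1},\dots,Z_{2N}\}$.
\end{lemma}

\begin{proof}
Since $d\ge2$, there is a vector $u$ of length $\lambda/2$ that is parallel to no $w_\ell$. Choose
$\beta\in(0,\lambda/4]$ so that, in each of the $K$ lattices $\ints w_\ell+\ints u$, distinct
points are more than $2\beta$ apart. Let $M$ be the least multiple of $K$ with
$M\ge\Lambda/\rho$, so that $M\le(\Lambda+K)/\rho$. For $1\le j\le M$ and $0\le i\le M$, let
\[
B_{j,i}=\text{the ball of radius }\beta/M\text{ centered at }\pi(j/M)+iu/M .
\]
These balls lie in $T$. Declare $(j,i)$ closed if $B_{j,i}$ contains none of
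$Z_{N+1},\dots,Z_{2N}$. No other site of $\ints^2$ is closed.

The balls along one linear piece of $\pi$ are disjoint, so no point lies in more than $K$ balls.
Any $m$ of the balls therefore cover a volume of at least $m\zeta_d(\beta/M)^d/K$. They are all
empty with probability at most $p^m$, where
\[
p=\exp(-2\alpha N\rho^d),\qquad 2\alpha=\frac{\zeta_d\,\beta^d}{\mu K(\Lambda+K)^d}.
\]
With probability at least $1-6\sqrt p$, Lemma~\ref{lem:perc} supplies a function $h$. For
$1\le j\le M$ it satisfies $0\le h(j)\le j\le M$, so there is a sample $v_j\in B_{j,h(j)}$. Let
$\sigma$ interpolate linearly between $\sigma(0)=\xinit$ and the values $\sigma(j/M)=v_j$. Over
each time step $1/M$, the difference $\sigma-\pi$ changes by at most
$(\|u\|+2\beta)/M\le\lambda/M$. Hence $\sigma$ is a follower, and its edges have length at most
$\Lambda/M\le\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roadmaps}]
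Let $N$ run through the powers of two, and put $\rho_N=\theta(\log N/N)^{1/d}$, with $\theta>0$
chosen below. The failure probabilities $6N^{-\alpha\theta^d}$ in Lemma~\ref{lem:short} are
summable over these $N$. By the Borel--Cantelli lemma, almost surely the follower exists for all
large $N$. It remains to check that, for large $N$, it lies in the graph whenever $2N\le n<4N$.

Its points $v_j$ are vertices, by Lemma~\ref{lem:steer} in the case of RRG, and its edges are
collision-free. An edge is thus present if the neighbor search around its later endpoint returns
all existing vertices within distance $\rho_N$. The size parameter of that search satisfies
$\sqrt N\le m\le4N$, again by Lemma~\ref{lem:steer} in the case of RRG.

\emph{Radius versions.} Take $\theta=\gamma/2$. For large $N$, $\rho_N\le r(4N)\le r(m)$ and
$\rho_N\le\eta$, as required.

\emph{$k$-nearest versions.} Put $q=\lceil(k/4)\log N\rceil$. The probability that one of the
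first $4N$ samples has $q$ others among them within distance $\rho_N$ is at most
\[
4N\binom{4N}{q}\Big(\frac{\zeta_d\rho_N^d}{\mu}\Big)^{q}
\le4N\Big(\frac{16e\,\zeta_d\theta^d}{k\mu}\Big)^{q}\le\frac4N ,
\]
if $\theta$ is so small that the last bracket is at most $e^{-8/k}$. So, almost surely, this
happens for only finitely many $N$. A vertex that is neither a sample nor $\xinit$ comes from a
full step of length $\eta$ from the nearest vertex toward a sample. By the triangle inequality it
is at distance at least $\eta$ from all earlier vertices. For large $N$, the $\rho_N$-ball around
$v_j$ therefore contains at most one such vertex, and at most
$q+2\le\lfloor k\log m\rfloor$ vertices in all. The search returns all of them.
\end{proof}

\subsection{Asymptotic Optimality of RRT$^*$ with a Larger Radius}\label{sec:tree}

The tree of RRT$^*$ need not contain the follower just constructed. As \citet{SJSFP20} observe,
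it does at least as well as any chain of neighbors that were drawn in the order in which they are
traversed. They assign a time window to each link of the chain. It is simpler to wait for each
link for as long as it takes.

\begin{theorem}[A sufficient radius for RRT$^*$]\label{thm:tree}
Let $r(n)$ be non-increasing for large $n$, with $\sum_n r(n)^{d+1}=\infty$. For every $\eta>0$,
RRT$^*$ with radius $r$ is asymptotically optimal for additive costs.
\end{theorem}

\begin{proof}
For large $n$, let $\Delta_n$ be the largest of the numbers $2^{-j}/K$, $j=0,1,\dots$, such that
$\Lambda\Delta_n\le\min\{r(n),\eta\}$. Then $\Delta_n$ is non-increasing and
$\sum_n\Delta_n^{d+1}=\infty$.

Fix a large $n_0$, and start from $(t,v)=(0,\xinit)$. In each iteration $n\ge n_0$, as long as
$t<1$, replace $(t,v)$ by $(t+\Delta_n,Z_n)$ if
\begin{equation}\label{eq:target}
\big\|Z_n-v-\big(\pi(t+\Delta_n)-\pi(t)\big)\big\|\le\lambda\Delta_n .
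\end{equation}
Here $t$ is a multiple of $\Delta_n$, so $t+\Delta_n\le1$ and $\pi$ is linear on
$[t,t+\Delta_n]$. By induction $\|v-\pi(t)\|\le\lambda t$, so \eqref{eq:target} describes a ball
inside $T$. Given the past, the expected increase of $t$ in iteration $n$ is thus
$\zeta_d\lambda^d\Delta_n^{d+1}/\mu$ whenever $t<1$. Since $t$ never exceeds $1$,
\[
1\ \ge\ \PP(t\text{ never reaches }1)\,\sum_{n\ge n_0}\zeta_d\lambda^d\Delta_n^{d+1}/\mu .
\]
Hence, almost surely, $t$ reaches $1$ for every choice of $n_0$. The successive pairs $(t,v)$ then
define a follower $v_0=\xinit,v_1,\dots,v_J$.

By Lemma~\ref{lem:steer}, $n_0$ can be chosen so that, from iteration $n_0$ on, all samples in $T$
become vertices and $r(|V|)\ge r(n)$. Then $v_{j-1}$ is a candidate when $v_j$ is inserted, and at
that moment $\Cost(v_j)\le\Cost(v_{j-1})+c([v_{j-1},v_j])$. Costs never increase, so $\Cost(v_J)$
is at most the cost of the follower, which is at most $c^*+\varepsilon$.
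\end{proof}

\subsection{Non-optimality of RRT$^*$ with the Original Connection Rules}

For the radius $\gamma(\log n/n)^{1/d}$, the series in Theorem~\ref{thm:tree} converges. The next
theorem shows that the conclusion can then fail.

\begin{theorem}[Non-optimality of RRT$^*$]\label{thm:counter}
Let $d=2$ and $\eta>0$. There is a problem whose free space is a square of diameter at most
$\eta$, with an additive cost and a unique optimal path, which is robustly optimal, and there are
constants $\gamma_0,k_0$, such that
\[
\PP\big(Y_n\ge\tfrac{21}{20}\,c^*>c^*\ \text{ for all }n\big)>0
\]
for each of the following algorithms:
\begin{itemize}
\item[(a)] RRT$^*$ with radius $\gamma(\log n/n)^a$, where $1/3<a\le1/2$ and $\gamma\ge\gamma_0$;
\item[(b)] $k$-nearest RRT$^*$ with $k\ge k_0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:counter}. Theorems 38 and 39 of \citet{KF11} assert optimality
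for all $\gamma$ and $k$ above a threshold, so they are refuted by (a) with $a=1/2$ and by (b).
Their Assumption 27, that optimal paths cover a set of measure zero, holds by uniqueness. For
$\eta\ge\sqrt2$ the square can be taken to be the whole configuration space. Together,
Theorems~\ref{thm:tree} and~\ref{thm:counter} show that in the plane, for general additive costs
and large $\gamma$, the exponent $1/(d+1)$ of \citet{SJSFP20} cannot be raised toward $1/d$.

\section{Conclusion}\label{sec:conclusion}

Under robust optimality, a planner only has to reproduce the velocity of one polygon up to a fixed
error. A roadmap can do so by stepping around the gaps in the sample, whatever its connection
constant. RRT$^*$ can do so by collecting samples in order, provided that $\sum_n r(n)^{d+1}$
diverges. With the original connection rules it may fail.

The counterexample gives only a very small lower bound on the probability of failure, and it says
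nothing about typical performance. It also relies on the many ties between monotone paths for the
$\ell^1$ length. The Euclidean length has no such ties, and whether RRT$^*$ with the original
radius is asymptotically optimal for that cost is left open.

\begin{thebibliography}{99}

\bibitem[Bollob\'as and Winkler(1988)]{BW88}
B.~Bollob\'as and P.~Winkler. The longest chain among random points in Euclidean space.
\emph{Proceedings of the American Mathematical Society}, 103:347--353, 1988.

\bibitem[Brandenberger et~al.(2025)]{BDKLM25}
A.~Brandenberger, S.~Donderwinkel, C.~Kerriou, G.~Lugosi, and R.~Mitchell. Temporal connectivity
of random geometric graphs. arXiv:2502.15274, 2025.

\bibitem[Dirr et~al.(2010)]{DDGHS10}
N.~Dirr, P.~W. Dondl, G.~R. Grimmett, A.~E. Holroyd, and M.~Scheutzow. Lipschitz percolation.
\emph{Electronic Communications in Probability}, 15:14--21, 2010.

\bibitem[Grimmett and Holroyd(2012)]{GH12}
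G.~R. Grimmett and A.~E. Holroyd. Geometry of Lipschitz percolation. \emph{Annales de l'Institut
Henri Poincar\'e, Probabilit\'es et Statistiques}, 48:309--326, 2012.

\bibitem[Janson et~al.(2015)]{JSCP15}
L.~Janson, E.~Schmerling, A.~Clark, and M.~Pavone. Fast marching tree: a fast marching
sampling-based method for optimal motion planning in many dimensions. \emph{International Journal
of Robotics Research}, 34, 2015. arXiv:1306.3532.

\bibitem[Janson et~al.(2018)]{JIP18}
L.~Janson, B.~Ichter, and M.~Pavone. Deterministic sampling-based motion planning: optimality,
complexity, and performance. \emph{International Journal of Robotics Research}, 37, 2018.
arXiv:1505.00023.

\bibitem[Karaman and Frazzoli(2011)]{KF11}
S.~Karaman and E.~Frazzoli. Sampling-based algorithms for optimal motion planning.
\emph{International Journal of Robotics Research}, 30:846--894, 2011. arXiv:1105.1186.

\bibitem[Kavraki et~al.(1996)]{KSLO96}
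L.~E. Kavraki, P.~\v{S}vestka, J.-C. Latombe, and M.~H. Overmars. Probabilistic roadmaps for path
planning in high-dimensional configuration spaces. \emph{IEEE Transactions on Robotics and
Automation}, 12:566--580, 1996.

\bibitem[Kleinbort et~al.(2019)]{KSLBH19}
M.~Kleinbort, K.~Solovey, Z.~Littlefield, K.~E. Bekris, and D.~Halperin. Probabilistic
completeness of RRT for geometric and kinodynamic planning with forward propagation. \emph{IEEE
Robotics and Automation Letters}, 4, 2019. arXiv:1809.07051.

\bibitem[LaValle and Kuffner(2001)]{LK01}
S.~M. LaValle and J.~J. Kuffner. Randomized kinodynamic planning. \emph{International Journal of
Robotics Research}, 20:378--400, 2001.

\bibitem[Solovey and Kleinbort(2020)]{SK20}
K.~Solovey and M.~Kleinbort. The critical radius in sampling-based motion planning.
\emph{International Journal of Robotics Research}, 39, 2020. arXiv:1709.06290.

\bibitem[Solovey et~al.(2020)]{SJSFP20}
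K.~Solovey, L.~Janson, E.~Schmerling, E.~Frazzoli, and M.~Pavone. Revisiting the asymptotic
optimality of RRT$^*$. In \emph{IEEE International Conference on Robotics and Automation}, 2020.
arXiv:1909.09688.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Theorem~\ref{thm:counter} (Non-optimality of RRT$^*$)}\label{app:counter}

\subsection{Outline of the proof}

Vertical motion is made cheap on the right side of a square. The optimal path goes right, then up,
and then back to the left. If the first $N$ samples miss the right side, the region of this last
leg is occupied by tree paths that run only upward and to the right. Rewiring a vertex there passes
the improvement to its descendants, but none of them lies further left. The improvement can
therefore move left only by a few connection radii at a time, along samples that are nearly
increasing in both coordinates and in time. Among $n$ samples, such chains have length
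$O(n^{1/3})$. The total distance gained after iteration $N$ is then too small to reach the goal.

\subsection{The problem instance}

Let $\Xfree$ be a square of diameter at most $\eta$. Change the origin and the unit of length so
that $\Xfree=[-1,19]^2$; this multiplies $\gamma$ by a constant. Every sample becomes a vertex,
the search in iteration $n$ has size parameter $n$, and the cap on the radius has no effect. Put
\[
\xinit=(0,0),\qquad \Xgoal=(5,6)\times(16,17),\qquad
c(\sigma)=\int_\sigma\big(|dx|+\omega(x)\,|dy|\big),
\]
where $\omega=1$ for $x\le8$, $\omega=1/2$ for $x\ge9$, and $\omega$ is linear in between. This
cost is additive and lies between $\TV/2$ and $\sqrt2\,\TV$, so it meets all the requirements of
Section~\ref{sec:prelim}.

A path from the origin to $(x,y)$ whose largest abscissa is $\xi$ satisfies
\begin{equation}\label{eq:lower}
c(\sigma)\ge2\xi-x+\omega(\xi)\,|y| .
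\end{equation}
For a feasible path this bound is at least $21$ if $\xi\le8$. If $\xi\ge8$, it is at least
$2\xi-6+16\,\omega(\xi)$, which has its minimum $20$ only at $\xi=9$. Thus $c^*=20$, and equality
forces the path to be the polygon $\sigma^*$ through $(0,0),(9,0),(9,16),(6,16)$. This polygon has
clearance $1$, so (i) holds with a constant family. Condition (ii) holds because
\[
|c(\sigma)-c(\sigma^*)|\le\sqrt2\,\TV(\sigma-\sigma^*)
+\tfrac12\TV(\sigma^*)\sup_t\|\sigma(t)-\sigma^*(t)\|,
\]
and the supremum is at most $\|\sigma-\sigma^*\|_\BV$.

For $v=(x,y)$ write $x(v)=x$ and $\varphi(v)=x+y$. Write $u\preceq v$ if both coordinates of $v-u$
are non-negative, and let $\one=(1,1)$. Let $L=[-1,8]\times[-1,19]$. A path in $L$ from $u$ to $v$
costs at least $\varphi(v)-\varphi(u)$, with equality exactly when both coordinates are
non-decreasing along it.

Let $N$ be a large power of two, and let $\PP_N$ be the law conditioned on the event
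$Z_1,\dots,Z_N\in L$, which has positive probability. Under $\PP_N$ the samples are still
independent. Their densities are at most $1/180$ everywhere and at least $1/400$ on $L$. It
suffices to find one $N$ for which $\PP_N(Y_n\ge21\text{ for all }n)>0$.

\subsection{Three properties of the samples}

\begin{lemma}[Monotone paths are found at once]\label{lem:mono}
There are $\gamma_0,k_0$ such that, in cases (a) and (b) and for every $N$, the following has
$\PP_N$-probability at least $3/4$: every vertex $v\in[1,8]\times[1,19]$ satisfies
$\Cost(v)\le\varphi(v)$ from its insertion on.
\end{lemma}

\begin{proof}
Put $s_n=60\sqrt{\log n/n}$, and fix $n_0\ge3$ with $\sum_{j\ge0}s_{2^jn_0}<1$. Take $\gamma_0$
and $k_0$ so large that the root is a candidate in each of the first $n_0$ iterations.

Let $n>n_0$, and condition on a value of $Z_n$ in $[0,8]\times[0,19]$. The square
$Z_n-[0,s_n]^2$ lies in $L$. It contains a sample of index at most $n/2$, except with probability
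at most $\exp(-\lfloor n/2\rfloor s_n^2/400)\le n^{-3}$. In case (a), this sample is a candidate if
$\gamma_0\ge60\sqrt2$. In case (b), it is a candidate unless at least $q=\lfloor k\log n\rfloor$
earlier samples lie within $\sqrt2\,s_n$ of $Z_n$. Their expected number is at most
$40\pi\log n$, so this has probability at most $(40\pi e\log n/q)^q\le n^{-3}$ if $k_0$ is large.
The total probability of all exceptions is at most $\sum_{n>n_0}2n^{-3}\le1/4$.

Suppose that no exception occurs. Starting from $v$, pass repeatedly to such a candidate, until
the index is at most $n_0$. The index is at least halved at each step, so each coordinate drops by
less than $1$ in total, and the chain stays in $[0,8]\times[0,19]$. Append the root. Read from the
root, this chain is increasing for $\preceq$, and each member is a candidate when the next is
inserted. By induction along it, $\Cost(v)\le\varphi(v)$.
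\end{proof}

From now on $\gamma$ and $a$, or $k$, are fixed. In case (b), put $a=1/2$.

\begin{lemma}[Connections are short]\label{lem:local}
There is a constant $b$ such that, with $R_n=b(\log n/n)^a$, the following has
$\PP_N$-probability tending to one as $N\to\infty$: for every $n>N$, if $Z_n$ or one of its
candidates has abscissa at most $7$, then all its candidates are within distance $R_n$ of $Z_n$.
\end{lemma}

\begin{proof}
In case (a), put $k=1$ and require $b\ge\gamma$. A grid of mesh $R_n/4$ has $O(n)$ cells inside
$L$. The expected number of $Z_1,\dots,Z_{n-1}$ in each is at least $(n-1)R_n^2/6400$, which
exceeds $(2k+24)\log n$ if $b$ is large. By Chernoff's bound, a sum of independent indicators with
mean $\nu$ is at most $\nu/2$ with probability at most $e^{-\nu/8}$. So, with probability
$1-O(1/N)$, for every $n>N$ each of these cells holds more than $k\log n$ vertices before
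iteration $n$. The same is then true of every axis-parallel square of side $R_n/2$ in $L$.

Suppose that the farthest candidate is at distance $\rho>R_n$ from $Z_n$, and that $z$, which is
$Z_n$ or a candidate, has $x(z)\le7$. Move from $z$ toward $Z_n$ by the distance
$\min\{R_n,\|z-Z_n\|\}$, arriving at $z'$. Then $\|z'-Z_n\|\le\rho-R_n$. For large $N$, one of
the four axis-parallel squares of side $R_n/2$ with a corner at $z'$ lies in $L$. Its vertices of
the tree, more than $k\log n$ in number, are all at distance less than $\rho$ from $Z_n$. So the
farthest candidate is not among the $\lfloor k\log n\rfloor$ nearest vertices. In case (a) it is
not within the radius $r(n)\le R_n$ either. This is a contradiction.
\end{proof}

The third property is the classical first-moment bound for chains among random points
\citep[see][]{BW88}, with a small amount of slack. In the rest of the proof $Q$ runs through the
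powers of two. Since $a>1/3$,
\begin{equation}\label{eq:sum}
\sum_{Q\ge N}Q^{1/3}R_Q\longrightarrow0\qquad\text{as }N\to\infty .
\end{equation}

\begin{lemma}[Nearly increasing chains are short]\label{lem:chain}
The following has $\PP_N$-probability tending to one as $N\to\infty$: for every $Q\ge N$, every
sequence $Q<n_1<\dots<n_m\le2Q$ with $Z_{n_{j+1}}\succeq Z_{n_j}-2R_Q\one$ for all $j<m$ has
$m<4Q^{1/3}$.
\end{lemma}

\begin{proof}
It suffices to exclude $m=\lceil4Q^{1/3}\rceil$. For large $N$, $2mR_Q\le1$. The shifted points
$Z_{n_j}+2jR_Q\one$ then form a $\preceq$-increasing sequence in $[-1,20]^2$. The set of such
sequences has volume $(21^m/m!)^2$. For fixed indices, the shifted points have joint density at
most $400^{-m}$. Using $m!\ge(m/e)^m$, the probability that a chain exists is at most
\[
\frac{Q^m}{m!}\cdot\frac{(441/400)^m}{(m!)^2}
\le\Big(\frac{441\,e^3\,Q}{400\,m^3}\Big)^m\le2^{-m}.
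\]
The sum of these bounds over $Q\ge N$ tends to zero.
\end{proof}

\subsection{Propagation of an improvement}

Fix $N$ so large that the three properties hold together with positive $\PP_N$-probability, and
that the sum in \eqref{eq:sum} is less than $1/8$. In particular $2R_n\le1$ for $n>N$. Assume that
the three properties hold. The rest of the argument is deterministic.

At the end of an iteration, call a vertex $v$ \emph{marked} if $x(v)\le7$,
$\Cost(v)\le\varphi(v)$, and the tree path to $v$ leaves $L$. No vertex is marked in the first $N$
iterations, because $L$ is convex. If $(x,y)$ is marked, then \eqref{eq:lower} gives
$16-x+|y|/2\le x+y$, and hence $y\ge4(8-x)$. Therefore $y\ge4$ and $x\ge3$. So
Lemma~\ref{lem:mono} applies to every vertex that is ever marked.

\begin{lemma}[One step]\label{lem:step}
Suppose that $v$ is marked for the first time in iteration $n$, and let $v'$ be the parent chosen
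for $Z_n$. Then
\[
\|Z_n-v'\|\le R_n,\qquad v\succeq Z_n-R_n\one,
\]
and either $x(v')>7$ or $v'$ was marked before iteration $n$.
\end{lemma}

\begin{proof}
If $v=Z_n$, put $u=v$. Otherwise, before the iteration, $v$ was unmarked and had
$\Cost(v)\le\varphi(v)$. Its old path therefore lay in $L$ and was non-decreasing in both
coordinates. That path has changed, so one of its vertices was rewired; let $u$ be the last such
vertex along it. In both cases $u\preceq v$, and $u$ is $Z_n$ or a candidate. By
Lemma~\ref{lem:local}, both $u$ and $v'$ are within $R_n$ of $Z_n$. This gives the two
inequalities.

The new path to $v$ passes through $v'$, $Z_n$ and $u$, and then follows the old path. From $v'$
on it stays in $L$, since $x(u)\le7$ and $2R_n\le1$. Hence the path to $v'$ leaves $L$, and
\[
\Cost(v')-\varphi(v')\le\Cost(v)-\varphi(v)\le0 .
\]
The path to $v'$ consists of ancestors of $Z_n$, so it did not change in iteration $n$. If
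$x(v')\le7$, then $v'$ was already marked.
\end{proof}

\subsection{The improvement does not reach the goal}

Suppose that $Y_n<21$ for some $n$. Then a vertex $v$ in the closure of $\Xgoal$ has
$\Cost(v)<21\le\varphi(v)$. Its path must leave $L$, so $v$ is marked. Apply Lemma~\ref{lem:step}
repeatedly, going back in time. This gives iterations $N<n_1<\dots<n_J$ and vertices
$v_0,\dots,v_J=v$ such that $x(v_0)>7$ and
\[
\|Z_{n_j}-v_{j-1}\|\le R_{n_j},\qquad v_j\succeq Z_{n_j}-R_{n_j}\one\qquad(1\le j\le J).
\]
Since $R_n$ is decreasing, $Z_{n_{j+1}}\succeq Z_{n_j}-2R_{n_j}\one$. By Lemma~\ref{lem:chain},
each interval $(Q,2Q]$ contains fewer than $4Q^{1/3}$ of the $n_j$. As $x(v_J)\le6$,
\[
1<x(v_0)-x(v_J)\le\sum_{j=1}^J2R_{n_j}\le8\sum_{Q\ge N}Q^{1/3}R_Q<1 ,
\]
a contradiction. Thus, on an event of positive probability, $Y_n\ge21=\frac{21}{20}c^*$ for all
$n$. \qed

\end{document}
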